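# THE COST OF FINDING NEGATIVE CURVATURE WITH AN OFF-THE-SHELF LINEAR SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual trust-region method can detect nonconvexity by asking a linear solver for the inertia of a diagonally modified matrix. We determine the cost of obtaining a corresponding direction in the same way. Arithmetic is exact. A symmetric matrix $A$ of order $n$ that is not positive definite is accessible only through products, and through inertias and solves for matrices $A+E$ with $E$ positive semidefinite. One positive-definite shift is supplied. We show that $k$ factorizations with diagonal $E$ and $\lceil n/2^k\rceil$ solves suffice to find a nonzero $z$ with $z^TAz\le0$. Every deterministic method needs $\lceil n/2^k\rceil-1$ solves and products in the worst case, even if all eigenvalues are $\pm\frac12$ and scalar shifts are free. On a suitable distribution of ill-conditioned matrices, every randomized method with $k$ factorizations and $q$ solves and products succeeds with probability at most $2^k(q+2)/n$. As an application, we show that the subproblem iteration of Gertz and Gill can fail to terminate in the hard case. Given a positive bracket for the trust-region multiplier, that case is resolved deterministically by logarithmically many additional factorizations with unchanged sparsity pattern.

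**Key words.** trust-region methods – primal-dual methods – negative curvature – inertia – oracle complexity

## 1. Introduction

Second-derivative methods for nonconvex optimization often require an approximate solution of

$$\text{(TR)}\qquad \underset{s}{\text{minimize}}\ \ \mathcal Q(s)=g^Ts+\tfrac12 s^TBs\quad\text{subject to}\quad \|s\|_T\le\delta,$$

where $B$ is symmetric and $T$ is taken here to be diagonal and positive definite. A global minimizer $s^*$ has a multiplier $\sigma^*\ge0$ such that $B+\sigma^*T$ is positive semidefinite, $(B+\sigma^*T)s^*=-g$ and $\sigma^*(\delta-\|s^*\|_T)=0$. In the *hard case*, $B+\sigma^*T$ is singular and an approximate null vector is needed.

Gertz and Gill [7] solve (TR) within a primal-dual interior method by giving diagonally modified primal-dual matrices to an off-the-shelf solver. The solver reports the inertia and solves linear systems, and its pivoting is left alone. They note two consequences of this design [7, Section 5.4]. An incorrect inertia comes with no direction of negative curvature, whereas a failed Cholesky factorization supplies one. In addition, they have no proof of termination in the hard case, for which they use a condition estimator.

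Both difficulties concern the same question. *If the solver says that a direction of negative curvature exists, how many more times must it be called to produce one?* Let $n$ be the order of the matrix, $k$ the number of factorizations, and $q$ the number of solves and matrix-vector products. In exact arithmetic, and for the interface defined in Section 1.4, the answer is the trade-off $2^kq\approx n$. More precisely:

- $q=\lceil n/2^k\rceil$ is sufficient, using only diagonal modifications;
- $q\ge\lceil n/2^k\rceil-1$ is necessary for a deterministic method, even on perfectly conditioned matrices;
- $q\ge n-1$ is necessary for a deterministic method that uses only scalar shifts, however many; and
- if the condition number is unrestricted, a randomized method has worst-case success probability at most $2^k(q+2)/n$.

Thus, if few solves are used, hiding the factors turns one factorization into about $\log_2n$ of them.

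Section 2 gives the upper bound, which is obtained by bisecting the set of diagonal positions instead of the value of the shift. Section 3 applies it to (TR). The main results are the two lower bounds. The deterministic bound of Section 4 rests on the Borsuk-Ulam theorem. The randomized bound of Section 5 shows that, on certain graded matrices, the solver is no more informative than a comparison in a sorted list.

### *1.1. Related work*

Moré and Sorensen [12] obtain both negative curvature and approximate null vectors from Cholesky factors. For saddle-point matrices, Conn and Gould [3] construct directions from the factors of an indefinite factorization. The inertia-controlling methods of Forsgren and Gill [6] and Forsgren [5] restrict the choice of pivots. All of these methods work inside the factorization. Morrow [13] also observes that a failed inertia test gives no obvious direction.

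Methods that need only solves include the estimator of Hager [9] and Higham [10], and inverse iteration (see Gould, Robinson and Thorne [8]). Higham gives counterexamples to the estimator, and the example of Section 3.1 is of his type. Demmel, Diament and Malajovich [4] give complexity-theoretic evidence that fast estimators must have counterexamples. Kuczyński and Woźniakowski [11] analyze the use of a random starting vector.

The closest lower bounds that we know concern matrix-vector products. These are the resisting-oracle arguments of Nemirovsky and Yudin [14], applied to (TR) by Carmon and Duchi [2], and the randomized bounds of Simchowitz, El Alaoui and Recht [16] and Braverman et al. [1]. They do not allow inertia computations or solves with adaptively modified matrices. From [1] we borrow the idea of a random matrix whose Schur complement, given a product, belongs to the same family. The use of a topological genus to bound the branching of an algorithm goes back to Smale [17]. The bisection of Section 2 is an elementary reduction of search to decision; what is of interest is that it is essentially optimal.

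### *1.2. Notation*

The two-norm is denoted by $\|\cdot\|$, and $\|s\|_T=(s^TTs)^{1/2}$. The symbols $\succ$ and $\succeq$ denote the usual orderings of symmetric matrices. The triple $\operatorname{In}(A)$ gives the numbers of positive, negative and zero eigenvalues of $A$. The $i$th coordinate vector is $e_i$, and $e$ is the vector of ones. The optimal value of (TR) is $\mathcal Q^*$.

### *1.3. The primal-dual system*

For a problem with $n$ variables and $m$ constraints, the matrix of [7] is

$$B=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix},$$

where $W\succ0$ is diagonal. For any diagonal $E=\operatorname{diag}(E_x,E_y)\succeq0$, define

$$K(E)=\begin{pmatrix}H+E_x&J^T\\ J&-D\end{pmatrix},\qquad D=W(W+E_y)(W+2E_y)^{-1}.$$

Eliminating the $(2,2)$ block of either $B+E$ or $K(E)$ leaves $H+E_x+J^TD^{-1}J$. Hence $B+E\succ0$ if and only if $\operatorname{In}(K(E))=(n,m,0)$. Moreover, $(B+E)(v_x,v_y)=(b_x,b_y)$ is equivalent to

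$$K(E)\begin{pmatrix}v_x\\ -(I+2W^{-1}E_y)v_y\end{pmatrix}=\begin{pmatrix}b_x-2J^TW^{-1}b_y\\ b_y\end{pmatrix}.$$

These identities are used in [7] with $E=\sigma T$. They show that every nonnegative diagonal modification of $B$ can be handled by factorizing a matrix with the usual primal-dual sparsity pattern. The lower bounds below apply already when $m=0$.

### *1.4. The solver interface*

Let $A$ be an unknown symmetric matrix of order $n$ that satisfies $\|A\|<1$ and is not positive definite. The problem is

$$\text{(NC)}\qquad\text{find } z\ne0 \text{ such that } z^TAz\le0.$$

If $A$ is nonsingular and $z^TAz=0$, two more products give a vector $z-tAz$ of strictly negative curvature.

A method may make three kinds of request.

- A *factorization* specifies a matrix $E\succeq0$, not necessarily diagonal, and returns $\operatorname{In}(A+E)$.
- A *solve* specifies a vector $b$ and either $E=I$ or an $E$ that has been factorized. It returns $(A+E)^{-1}b$, or reports that $A+E$ is singular.
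- A *product* specifies $x$ and returns $Ax$.

Arithmetic is exact, old factorizations remain available, and all other computation is free. The method has no other access to the elements of $A$ or to the factors. For a randomized method, the requests and output are Borel functions of the previous answers and an independent random seed.

## 2. Bisection on the diagonal

Suppose that $A$ is not positive definite, and that $A+\Delta\succ0$ has been factorized for some diagonal $\Delta\succ0$. In (NC) we take $\Delta=I$. Define

$$A_i=A+\sum_{l>i}\Delta_{ll}\,e_le_l^T,\qquad i=0,1,\dots,n.$$

These matrices decrease from $A_0=A+\Delta$ to $A_n=A$ in steps of rank one.

**Algorithm 2.1.** Diagonal Bisection.

> Specify an integer $k\ge0$; $\ i_0\leftarrow0$; $\ i_1\leftarrow n$;
>
> **repeat** at most $k$ times, while $i_1>i_0+1$:
>
> &emsp; $i\leftarrow\lfloor(i_0+i_1)/2\rfloor$; factorize $A_i$;
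>
> &emsp; **if** $A_i\succ0$ **then** $i_0\leftarrow i$ **else** $i_1\leftarrow i$;
>
> **end**
>
> Let $U$ have columns $\Delta_{ll}^{1/2}e_l$ for $i_0<l\le i_1$; solve $A_{i_0}Y=U$;
>
> Find $v\ne0$ with $v^T(I-U^TY)v\le0$; $\ z\leftarrow Yv$.

**Theorem 2.1.** *Algorithm 2.1 uses at most $k$ factorizations and $\lceil n/2^k\rceil$ solves, and returns $z\neq0$ with $z^TAz\le0$.*

*Proof.* Throughout the loop, $A_{i_0}$ is positive definite and factorized, and $A_{i_1}$ is not positive definite. On exit, $i_1-i_0\le\lceil n/2^k\rceil$.

Let $G=U^TY=U^TA_{i_0}^{-1}U$. As $A_{i_1}=A_{i_0}-UU^T$ is not positive definite, neither is $I-G$. Thus $v$ exists, and may be found by attempting a Cholesky factorization of this explicitly known matrix. The inequality $v^TGv\ge\|v\|^2$ gives $\|Gv\|^2\ge(v^TGv)^2/\|v\|^2\ge v^TGv$. Therefore

$$z^TAz\le z^TA_{i_1}z=v^TGv-\|Gv\|^2\le0.$$

Finally, $z\ne0$ because $U$ has independent columns. □

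In particular, $\lceil\log_2n\rceil$ factorizations and one solve suffice, whatever the spectrum of $A$.

## 3. Solving the trust-region subproblem

In this section we write $B_\sigma=B+\sigma T$, and $p_\sigma=-B_\sigma^{-1}g$ when $B_\sigma\succ0$.

### *3.1. Failure of the condition estimator*

Algorithm 5.1 of [7] stops only at a shift $\sigma$ for which $B_\sigma\succ0$. If $\sigma>0$ and $\|p_\sigma\|_T\le(1-\varepsilon)\delta$, it takes a vector $z$ from the Hager-Higham estimator applied to $B_\sigma^{-1}$, scales it so that $\|p_\sigma+z\|_T=\delta$, and stops only if

$$z^TB_\sigma z\le\varepsilon(2-\varepsilon)\big(p_\sigma^TB_\sigma p_\sigma+\sigma\delta^2\big).\tag{3.1}$$

Take $n=4$, $m=0$, $T=I$, $\delta=1$, and the value $\varepsilon=0.1$ used in [7]. Let

$$g=\tfrac12e_1,\qquad B=I-2uu^T,\qquad u=(0,-11,2,9)/\sqrt{206}.$$

The vector $u$ is orthogonal to $e$, to $e_1$, and to the estimator's final test vector $(1,-\frac43,\frac53,-2)$. On $u^\perp$, the matrix $B_\sigma^{-1}$ acts as $I/(1+\sigma)$. With the conventions that zero has positive sign and ties go to the first index, the estimator generates only multiples of these three vectors. Hence $z\perp u$.

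We have $B_\sigma\succ0$ only for $\sigma>1$, in which case $\|p_\sigma\|\le\frac14$ and $\|z\|\ge\frac34$. The left side of (3.1) is then at least $\frac9{16}(1+\sigma)$, and the right side is at most $0.19\cdot\frac{17}{16}(1+\sigma)$. In exact arithmetic, the algorithm never terminates. Theorem 4.1 will show that no deterministic estimator with a fixed total number of solves can work in every dimension using scalar shifts.

### *3.2. A deterministic remedy*

The next result combines Algorithm 2.1 with the accuracy estimate of Moré and Sorensen [12]. The matrix $B$ is that of Section 1.3.

**Theorem 3.1.** *Let $0<\varepsilon<1$, and assume that numbers $a_0$, $b_0$ with $0<a_0<\sigma^*<b_0$ are known. Let*

$$\ell=\max\big\{0,\ \lceil\log_2\big(4\varepsilon^{-1}\ln(b_0/a_0)\big)\rceil\big\}.$$

*Then a step satisfying*

$$\|s\|_T=\delta,\qquad g^Ts\le0,\qquad \mathcal Q(s)\le(1-\varepsilon)\mathcal Q^*$$

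*can be computed deterministically with at most $\ell+2+\lceil\log_2(n+m)\rceil$ factorizations of matrices $K(E)$ and at most $\ell+3$ solves.*

*Proof.* Call $\sigma$ *acceptable* if $B_\sigma\succ0$ and $\|p_\sigma\|_T\le\delta$. The identity $p_\sigma=B_\sigma^{-1}B_{\sigma^*}s^*$, with $\|s^*\|_T=\delta$, shows that $b_0$ is acceptable and $a_0$ is not. Test these two values, and then bisect $\ell$ times on $\ln\sigma$. This gives an unacceptable $a$ and an acceptable $b$ with

$$0<b-a\le b\ln(b/a)\le\varepsilon b/4.$$

Let $p=p_b$. We construct $s=p+z$ such that $\|s\|_T=\delta$, $g^Ts\le0$ and

$$z^TB_bz\le4(b-a)\delta^2\le\varepsilon b\delta^2.\tag{3.2}$$

Note that $\|s\|_T=\delta$ implies $\|z\|_T\le2\delta$.

If $B_a$ is not positive definite, apply Algorithm 2.1 with $A=B_a$, $\Delta=(b-a)T$ and $k=\lceil\log_2(n+m)\rceil$. Scale the result so that $\|p+z\|_T=\delta$ and $g^Tz\le0$. This is possible because $\|p\|_T\le\delta$. Then $g^Ts\le g^Tp\le0$, and $z^TB_bz\le(b-a)\|z\|_T^2$ gives (3.2).

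Otherwise $\|p_a\|_T>\delta$. Choose $z=t(p_a-p)$ with $t\in[0,1)$ so that $\|s\|_T=\delta$. Then $g^Ts\le0$, as $s$ is a convex combination of $p$ and $p_a$. Also $B_bz=(b-a)T(tp_a)$, and $tp_a=s-(1-t)p$ has $T$-norm at most $2\delta$. Again (3.2) follows.

For every $w$,

$$\mathcal Q(w)=\tfrac12(w-p)^TB_b(w-p)-\tfrac12\big(p^TB_bp+b\|w\|_T^2\big).$$

With $\chi=\frac12(p^TB_bp+b\delta^2)$, this identity gives $\mathcal Q^*\ge-\chi$. Together with (3.2), it also gives $\mathcal Q(s)\le-(1-\varepsilon)\chi\le(1-\varepsilon)\mathcal Q^*$. □

## 4. A lower bound for deterministic methods

Consider the matrices

$$A=\tfrac12I-uu^T,\qquad\|u\|=1,\tag{4.1}$$

whose eigenvalues are $\pm\frac12$. We measure a method's remaining uncertainty about $u$ by a topological index.

Let $\mathcal X$ be a compact subset of the unit sphere with $\mathcal X=-\mathcal X$. Its *genus* $\gamma(\mathcal X)$ is the least $p$ for which there is an odd continuous map $\mathcal X\to\mathbb R^p\setminus\{0\}$, with $\gamma(\emptyset)=0$. We use the following standard facts (see Rabinowitz [15, Chapter 7]):

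- the genus is monotone under inclusion and subadditive under unions;
- every such $\mathcal X$ has a compact symmetric neighborhood of the same genus; and
- the unit sphere of $\mathbb R^n$ has genus $n$ (the Borsuk-Ulam theorem).

It is immediate from the definition that the genus of a finite disjoint union is the largest genus of its members.

**Lemma 4.1.** *Let $\mathcal X$ be as above and nonempty.*

(a) *For every vector $x$, $\gamma(\mathcal X\cap x^\perp)\ge\gamma(\mathcal X)-1$.*

(b) *If $f:\mathcal X\to\mathbb R$ is continuous and even, then $\gamma(f^{-1}(c))\ge\lceil\gamma(\mathcal X)/2\rceil$ for some $c$.*

*Proof.* For (a), let $h$ be an odd continuous map into $\mathbb R^p$ that does not vanish on $\mathcal X\cap x^\perp$. Extend it continuously to $\mathcal X$ and take the odd part. Then $u\mapsto(h(u),x^Tu)$ is odd and does not vanish on $\mathcal X$.

For (b), let $p$ be the largest genus of a level set of $f$. By the neighborhood property and compactness, each $c$ is interior to a closed interval whose preimage has genus at most $p$. By the Lebesgue number lemma, the range of $f$ is covered by finitely many consecutive closed intervals with this property. The preimages of the even-numbered intervals are disjoint, so their union has genus at most $p$. The same holds for the odd-numbered intervals. Hence $\gamma(\mathcal X)\le2p$. □

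**Theorem 4.1.** *Assume that a deterministic method solves* (NC) *for every matrix* (4.1). *Then on one of these matrices,*

$$q\ge\lceil n/2^k\rceil-1,\tag{4.2}$$

*where $q$ is the number of solves and products, and $k$ is the number of factorizations in which $E$ is not a multiple of $I$. This remains true if each factorization also returns the determinant.*

*Proof.* We maintain a nonempty compact symmetric set $\mathcal X$ of vectors $u$ that all give the same answers to the requests made so far. With $k$ and $q$ denoting the current counts, the set satisfies

$$\gamma(\mathcal X)\ge\lceil n/2^k\rceil-q.\tag{4.3}$$

Initially, $\mathcal X$ is the sphere. While the right side of (4.3) is at least two, the next request is treated as follows.

For a factorization, let $F=\frac12I+E\succ0$ and $f(u)=u^TF^{-1}u$. The matrix $A+E=F-uu^T$ has at least $n-1$ positive eigenvalues, and its determinant is $(1-f(u))\det F$. Thus $f(u)$ determines the answer. Replace $\mathcal X$ by the level set of Lemma 4.1(b). This preserves (4.3), since $\lceil(t-q)/2\rceil\ge\lceil t/2\rceil-q$ for integers $t$ and $q\ge0$. If $E$ is a multiple of $I$, then $f$ is constant and $\mathcal X$ is unchanged.

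For a solve, $A+E$ is either singular for every $u\in\mathcal X$ or nonsingular for every $u\in\mathcal X$. In the second case, let $x=F^{-1}b$ and replace $\mathcal X$ by $\mathcal X\cap x^\perp$, on which the answer is $x$. For a product with $x$, make the same replacement; the answer is $x/2$. Lemma 4.1(a) preserves (4.3), and $\mathcal X$ remains nonempty.

The method cannot return a vector $z$ while $\gamma(\mathcal X)\ge2$. If it did, some $u\in\mathcal X$ would be orthogonal to $z$, giving $z^TAz=\frac12\|z\|^2$. Nor can the process continue forever, because the method would then fail to terminate for any $u$ in the intersection of the nested sets. Hence (4.2) eventually holds, and further requests preserve it. □

Theorems 2.1 and 4.1 determine the deterministic trade-off to within one solve. If a factorization is charged as $\phi$ solves, with $1\le\phi\le n$, the optimal worst-case cost is $\phi\log_2(n/\phi)+O(\phi)$.

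The lower bound also applies to (TR). Let $B$ have the form (4.1), with $T=I$, $\delta=1$, $0<\tau<1$ and a known $g$ such that $\|g\|<\tau/4$. Then $\frac14<\sigma^*<1$ and $\mathcal Q^*\le-\frac14$. Every feasible $s$ with $\mathcal Q(s)\le\tau\mathcal Q^*$ has $s^TBs<0$. The dimension-dependent term in Theorem 3.1 is therefore unavoidable unless many more solves are used.

Diagonal modifications of either sign do little better. To see this, replace $\frac12I$ in (4.1) by the tridiagonal matrix $\Gamma$ with diagonal elements $\frac12$ and off-diagonal elements $\frac18$. For any diagonal $E$, the matrix $F=\Gamma+E$ has nullity at most one. If it has a null vector $w$, first restrict $\mathcal X$ to $w^\perp$, which makes $A+E$ singular. In either case, the inertia is then determined by $u^TF^\dagger u$, where $F^\dagger$ is the pseudoinverse. The preceding proof gives $q\ge\lfloor n/2^k\rfloor-1$, with all factorizations counted.

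## 5. A lower bound for randomized methods

A random vector defeats the matrices (4.1). More generally, if the least eigenvalue of $A$ is at most $-1/\kappa$, then bisection on the logarithm of the shift, followed by inverse iteration from a random vector (cf. [11]), succeeds with constant probability using $O(\log\log\kappa)$ factorizations and $O(\log n)$ solves. We now show that the advantage of randomization disappears when $\kappa$ is unrestricted.

### *5.1. Graded matrices*

Let $\Theta_r$ be the set of pairs $\theta=(L,d)$, where $L$ is unit lower triangular of order $r$ and $d\in(0,\infty)^r$. A *density* will mean a probability law that is absolutely continuous in the free coordinates. For $0<\omega<1$ and $1\le j\le r$, define

$$S_{\omega,j}(\theta)=L\operatorname{diag}\big(\omega d_1,\dots,\omega^{j-1}d_{j-1},\,-\omega^jd_j,\,\omega^{j+1}d_{j+1},\dots,\omega^rd_r\big)L^T.$$

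The index $j$ of the negative pivot will be hidden. We shall show that a factorization essentially compares $j$ with one index, and that a solve exposes one end of the remaining interval of candidates.

Two identities are needed. First, partition $L$ after row and column $t$, and let $X=L_{21}L_{11}^{-1}$. Then

$$C^TS_{\omega,j}(\theta)\,C=\operatorname{diag}(S_1,S_2),\qquad C=\begin{pmatrix}I&-X^T\\0&I\end{pmatrix}.\tag{5.1}$$

Let $\theta_1$ and $\theta_2$ be the leading and trailing parts of $\theta$. The map $\theta\mapsto(X,\theta_1,\theta_2)$ is a diffeomorphism. If $j\le t$, then $S_1=S_{\omega,j}(\theta_1)$, and $S_2\succ0$ does not depend on $j$. If $j>t$, then $S_2=\omega^tS_{\omega,j-t}(\theta_2)$, and $S_1\succ0$ does not depend on $j$.

Second, if $\Pi$ is the permutation that reverses the coordinates, then

$$\omega^{r+1}\,\Pi\,S_{\omega,j}(\theta)^{-1}\Pi=S_{\omega,r+1-j}(\theta^*),\qquad\theta^*=\big(\Pi L^{-T}\Pi,\ (1/d_r,\dots,1/d_1)\big).\tag{5.2}$$

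The map $\theta\mapsto\theta^*$ is also a diffeomorphism.

Below, $\omega$ tends to zero along a sequence. *Local $C^1$ convergence* means that, on each compact set, the maps are eventually defined and converge uniformly with their first derivatives.

**Lemma 5.1.** *Let $\theta$ have a density carried by an open set $\Omega$. Assume that $\Psi_\omega\to\Psi$ locally in $C^1$ on $\Omega$, where $\Psi$ is a diffeomorphism onto its image. Then the law of $\Psi_\omega(\theta)$ converges in total variation to that of $\Psi(\theta)$.*

*Proof.* By $L^1$ approximation and a partition of unity, it suffices to consider a continuous density supported inside a closed ball on which $\|\Psi'(\theta_0)^{-1}\Psi'-I\|\le\frac14$, where $\theta_0$ is the center. For small $\omega$, $\Psi_\omega'$ satisfies this inequality with bound $\frac12$. Thus $\Psi_\omega$ is injective on the ball and has a nonsingular derivative. By the change-of-variables formula, the image densities converge pointwise on the image under $\Psi$ of the open ball. Scheffé's lemma completes the proof. □

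The next lemma says that, in the limit, a change of basis reveals nothing about $j$.

**Lemma 5.2.** *For each nonsingular $C$ there is a diffeomorphism $\Phi_C$ between open subsets of full measure in $\Theta_r$ with the following property. If $C_\omega(\theta)\to C$ locally in $C^1$, then for each $j$,*

$$C_\omega^TS_{\omega,j}(\theta)\,C_\omega=S_{\omega,j}\big(\Psi_\omega(\theta)\big),$$

*where $\Psi_\omega\to\Phi_C$ locally in $C^1$ on the domain of $\Phi_C$. The map $\Phi_I$ is the identity on $\Theta_r$.*

*Proof.* Let $G=C^TL$ and $[i]=\{1,\dots,i\}$. The spans of the first $i$ columns of $L$ are dense among the subspaces of dimension $i$. Hence no leading principal minor of $G$ vanishes identically in $L$. On the open set of full measure where these minors are nonzero, write $G=\bar LU$ with $\bar L$ unit lower triangular and $U$ upper triangular. Define $\Phi_C(\theta)=(\bar L,\bar d)$, where $\bar d_i=u_{ii}^2d_i$. Since $C^{-T}\bar L=LU^{-1}$, the inverse of this map is $\Phi_{C^{-1}}$.

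Let $\varsigma_j=-1$, and $\varsigma_l=1$ for $l\ne j$. For $p\ge i$, consider the minor of $C^TS_{\omega,j}C$ with rows $\mathcal R=[i-1]\cup\{p\}$ and columns $[i]$. By the Cauchy-Binet formula, it equals

$$\sum_{|\mathcal K|=i}\det G_{\mathcal R,\mathcal K}\,\det G_{[i],\mathcal K}\prod_{l\in\mathcal K}\varsigma_l\omega^ld_l .$$

Divide by $\prod_{l\le i}\varsigma_l\omega^l$ and call the result $\mu_{pi}$. This is a polynomial in $(\omega,C,\theta)$, whose value at $\omega=0$ is

$$\det G_{\mathcal R,[i]}\,\det G_{[i],[i]}\,d_1\cdots d_i .$$

In the $LDL^T$ factorization of $C^TS_{\omega,j}C$, the multipliers are $\mu_{pi}/\mu_{ii}$ and the pivots are $\varsigma_i\omega^i\mu_{ii}/\mu_{i-1,i-1}$, with $\mu_{00}=1$. The new parameters are therefore smooth functions of $(\omega,C,\theta)$ near $\omega=0$, where they equal $\Phi_C(\theta)$. Substituting $C_\omega(\theta)$ for $C$ gives the result. □

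### *5.2. Reduction to a smaller matrix*

Let $0<\beta\le1$. A matrix $E\succeq0$ is *remote for $(r,\beta)$* if

$$E\succeq\omega^{1-\beta}I\qquad\text{or}\qquad E\preceq\omega^{r+\beta}I.$$

Such a modification is much larger or much smaller than all the pivots. An *extended method* is a deterministic method that may solve with any remote $E$ without factorizing it. In particular, it may use $E=I$. These solves are still counted.

**Lemma 5.3.** *Assume that $S$ has order $r$ and*

$$C^TSC=\operatorname{diag}(S_0,\ \omega^aS'),\tag{5.3}$$

*where $C$ is known and nonsingular, $S_0\succ0$ is known, $S'$ has order $r'$, and $0\le a\le r-r'$. For $E\succeq0$, define $E'\succeq0$ by*

$$\omega^a\,v^TE'v=\min_w\big\{w^TS_0w+(w,v)^TC^TEC\,(w,v)\big\}.\tag{5.4}$$

*Each request for $S$ can be answered by one request of the same kind for $S'$, with $E'$ in place of $E$. A solution of* (NC) *for $S$ gives one for $S'$. If $\|C\|^2$ and $\|C^{-1}\|^2$ are at most $\omega^{-\beta/2}$, and $E$ is remote for $(r,\beta)$, then $E'$ is remote for $(r',\beta/2)$.*

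*Proof.* The leading block of $C^T(S+E)C$ is known and positive definite, and its Schur complement is $\omega^a(S'+E')$. This proves the assertion for factorizations and solves. For products it follows directly from (5.3).

If $z=C(w,v)\ne0$ and $z^TSz\le0$, then $v\ne0$ and $v^TS'v\le0$. The last assertion follows from

$$\lambda_{\min}(E)\,\|C^{-1}\|^{-2}I\ \preceq\ \omega^aE'\ \preceq\ \|E\|\,\|C\|^2I,$$

which is a consequence of (5.4). □

Let $\theta$ have a fixed density, and consider one request for each $\omega$. We say that the requests *isolate* the interval $\{a+1,\dots,a+r'\}$ if, for each $j$ in this interval, there are random variables $\rho$ and $\theta'$ with the following properties.

**(P1)** With probability tending to one, $S=S_{\omega,j}(\theta)$ satisfies (5.3) with $S'=S_{\omega,j-a}(\theta')$, with $C$ nonsingular and $S_0\succ0$. On this event, $C$, $S_0$ and the answer to the request are given by functions of $(\omega,\rho)$ that do not depend on $j$.

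**(P2)** The law of $(\rho,\theta')$ converges in total variation to a density that does not depend on $j$.

**(P3)** For almost every fixed $\rho$ under the limiting law, $C$ and $C^{-1}$ remain bounded and $S_0\succ0$ as $\omega\to0$. If the request is a factorization of $E$, then $E'$ is remote for $(r',\frac12)$.

Informally, $\rho$ may be disclosed to the method, leaving a smaller problem of the same kind.

**Lemma 5.4.** *Consider factorizations of $E=\operatorname{diag}(\xi_1,\dots,\xi_r)$ with $0\le\xi_1\le\dots\le\xi_r$, where $E$ may depend on $\omega$. Along a subsequence, there is a $t\in\{1,\dots,r+1\}$ such that these requests isolate both $\{1,\dots,t-1\}$ and $\{t+1,\dots,r\}$. Empty intervals are ignored.*

*Proof.* Let $t$ be the least index with $\xi_t>\omega^{t+1/2}$, or $r+1$ if there is none. Pass to a subsequence on which $t$ is constant.

For $j>t$, use (5.1) with $\rho=(X,\theta_1)$, $\theta'=\theta_2$ and $a=t$. The trailing part of $C(w,v)$ is $v$, so (5.4) gives $\omega^tE'\succeq\xi_{t+1}I$. Hence $E'\succeq\omega^{1/2}I$. For fixed $\theta'$ we have $\|S'\|=O(\omega)$. The answer is therefore $(r,0,0)$ with probability tending to one.

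For $j<t$, use (5.1) partitioned after row $r'=t-1$, with the two blocks exchanged. Take $\rho=(X,\theta_2)$, $\theta'=\theta_1$ and $a=0$. Setting $w=0$ in (5.4) gives $E'\preceq\xi_{t-1}I\preceq\omega^{r'+1/2}I$. For fixed $\theta'$ we have $\|S'^{-1}\|=O(\omega^{-r'})$. The answer is therefore $(r-1,1,0)$ with probability tending to one.

In both cases, $C$ depends only on $\rho$, and $(\rho,\theta')$ has a density that is independent of $\omega$ and $j$. □

**Lemma 5.5.**

(a) *Products with $e_1$ isolate $\{2,\dots,r\}$. So do solves with $E\succeq\omega^{1-\beta}I$ and $E^{-1}b=e_1$.*

(b) *Solves with $0\preceq E\preceq\omega^{r+\beta}I$ and $b=e_r$ isolate $\{1,\dots,r-1\}$.*

*Proof.* For (a), let $j>1$ and $S=S_{\omega,j}(\theta)$. Put $N=E^{-1}$ for a solve and $N=0$ for a product, so that $\|\omega N\|\le\omega^\beta$. Define

$$x=(I+NS)^{-1}e_1,\qquad\rho=Sx/\omega.$$

Then $x=e_1-\omega N\rho$. The answer is $x$ for a solve and $\omega\rho$ for a product, so it is a function of $(\omega,\rho)$.

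The matrix $S/\omega$ is polynomial in $(\omega,\theta)$ and equals $d_1(Le_1)(Le_1)^T$ at $\omega=0$. It follows that $x\to e_1$ and $\rho\to d_1Le_1$ locally in $C^1$. Let $C_1$ have columns $x,e_2,\dots,e_r$. By Lemma 5.2,

$$C_1^TSC_1=S_{\omega,j}(\tilde\theta),$$

where $\tilde\theta\to\theta$ locally in $C^1$. The first column of this matrix is $\omega C_1^T\rho$.

Apply (5.1) to it with $t=1$, and let $\theta'$ be the trailing part of $\tilde\theta$. This gives (5.3) with $a=1$ and

$$S_0=\omega\,x^T\rho,\qquad C=C_1\begin{pmatrix}1&-X^T\\0&I\end{pmatrix},\qquad X=\frac{(\rho_2,\dots,\rho_r)}{x^T\rho}.$$

These are functions of $(\omega,\rho)$ that do not involve $j$, which proves (P1). For fixed $\rho$ with $\rho_1>0$, we have $x^T\rho\to\rho_1$, and $C$ has a nonsingular limit. This proves (P3). Finally, $(\rho,\theta')$ converges locally in $C^1$ to $(d_1Le_1,\theta_2)$, which is a diffeomorphic image of $\theta$ and does not involve $j$. Lemma 5.1 gives (P2).

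For (b), let $j<r$ and let $x$ be the answer. The vector $y=Sx$ satisfies $(I+ES^{-1})y=e_r$. Define

$$S^*=\omega^{r+1}\Pi S^{-1}\Pi,\qquad N=\omega^{-r-1}\Pi E\Pi.$$

Then $(I+NS^*)\Pi y=e_1$ and $\|\omega N\|\le\omega^\beta$. By (5.2), $S^*=S_{\omega,r+1-j}(\theta^*)$. The construction of part (a) used only the bound on $N$, so it applies to $S^*$. It yields $\rho=S^*\Pi y/\omega$, which determines $x=\omega^{-r}\Pi\rho$. It also yields a decomposition

$$C^TS^*C=\operatorname{diag}\big(S_0,\ \omega S_{\omega,r-j}(\theta')\big).$$

Invert this identity and apply (5.2) in order $r-1$. With $\bar C=\Pi C^{-T}\operatorname{diag}(1,\Pi)$, where the last reversal has order $r-1$, we obtain

$$\bar C^TS\bar C=\operatorname{diag}\big(\omega^{r+1}/S_0,\ S_{\omega,j}(\theta'^*)\big).$$

This is (5.3) with $a=0$. Properties (P1)–(P3) carry over from part (a). □

### *5.3. The probability of success*

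For a density $\nu$ on $\Theta_r$, define

$$V_\omega(r,k,q,\beta,\nu)=\sup\sum_{j=1}^r\Pr_{\theta\sim\nu}\big(\text{the method solves (NC) for }S_{\omega,j}(\theta)\big).$$

The supremum is over extended methods with at most $k$ factorizations and at most $q$ solves and products. No bound on the norm of the matrix is imposed in this definition.

**Lemma 5.6.** *For all $r$, $k$, $q$, $\beta$ and $\nu$,*

$$\limsup_{\omega\to0}V_\omega(r,k,q,\beta,\nu)\le v(k,q),\qquad\text{where}\quad v(k,q)=2^k(q+2)-1.$$

*Proof.* We use induction on $k+q$, for all $r$, $\beta$ and $\nu$ simultaneously. Choose a sequence $\omega\to0$, and a method for each $\omega$, whose sums approach the upper limit. By passing to a subsequence, we may assume that their first actions are of the same type. If that action is a solve, its matrix is remote, and we may assume that it is always remote on the same side. A request involving the zero vector can be omitted, and a zero output fails.

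*Normalization.* By scaling the vector involved and making an orthogonal change of basis $C_\omega$, we put the first action in one of the following forms: the output $e_1$, a factorization as in Lemma 5.4, or a request as in Lemma 5.5. Orthogonal changes of basis preserve remoteness and the counts. Along a further subsequence, $C_\omega\to C$. By Lemmas 5.1 and 5.2, the law of $C_\omega^TS_{\omega,j}(\theta)C_\omega$ is within $o(1)$ in total variation of the law of $S_{\omega,j}(\Phi_C(\theta))$, for every $j$. We may therefore assume the normalized form, after replacing $\nu$ by another fixed density.

If the first action is the output $e_1$, it succeeds only for $j=1$. The sum is then at most $1\le v(k,q)$. This includes the case $k=q=0$.

*The contribution of an isolated interval.* Suppose that the first requests isolate an interval of length $r'$, and let $(k',q')$ be the remaining budget. For each $(\omega,\rho)$, construct a method for $S'$ by giving the original method the answer specified in (P1), and then simulating it by Lemma 5.3. This construction does not depend on $j$.

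Let $\nu_\rho$ be the conditional law of $\theta'$ under the limit in (P2). It is a density for almost every $\rho$, and it does not depend on $\omega$ or $j$. Let $h_\omega(\rho)\le r'$ be the sum, over the interval, of the success probabilities of the constructed method when $\theta'\sim\nu_\rho$. By (P1) and (P2), the interval contributes at most $\mathbb E\,h_\omega(\rho)+o(1)$ to the original sum, where $\rho$ has its limiting law.

By (P3) and Lemma 5.3, for almost every fixed $\rho$ and all sufficiently small $\omega$, the constructed method is an extended method for $(r',\beta/2)$. In particular, if the first request was a factorization, later solves with it are now solves with a remote matrix. Hence

$$h_\omega(\rho)\le V_\omega(r',k',q',\beta/2,\nu_\rho).$$

The induction hypothesis and the reverse Fatou lemma show that the upper limit of the contribution is at most $v(k',q')$.

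*Counting.* After a factorization, Lemma 5.4 leaves two isolated intervals and at most one other index. The total is at most

$$1+2v(k-1,q)=v(k,q).$$

After a solve or product, Lemma 5.5 leaves one isolated interval and one other index. The total is at most

$$1+v(k,q-1)\le v(k,q).\qquad\square$$

The main result of this section now follows by averaging, as in Yao's principle [18].

**Theorem 5.1.** *For all $n\ge1$ and $k,q\ge0$, there is a probability distribution on nonsingular symmetric matrices of order $n$, each with $\|A\|<1$ and exactly one negative eigenvalue, that has the following property. Every randomized method using at most $k$ factorizations with $E\succeq0$, and at most $q$ solves and products, solves* (NC) *with probability at most*

$$2^k(q+2)/n.$$

*Proof.* Fix a compactly supported density $\nu$ on $\Theta_n$. Let $A=S_{\omega,j}(\theta)$, where $\theta\sim\nu$ and $j$ is independent and uniform on $\{1,\dots,n\}$. Choose $\omega$ so small that $\|A\|<1$ on the support and, by Lemma 5.6, $V_\omega(n,k,q,1,\nu)\le2^k(q+2)$. For each value of its seed, the method is an extended method. Its success probability is therefore at most $V_\omega(n,k,q,1,\nu)/n$. □

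Consequently, success with probability $\frac12$ on every input requires

$$k\ge\log_2n-\log_2(q+2)-1,$$

whereas Algorithm 2.1 succeeds with certainty whenever $q\ge1$ and $k\ge\log_2n-\log_2q$. The lower bound also holds for (TR) with $g=0$, because any step with $\mathcal Q(s)<0$ then solves (NC).

## 6. Summary

We have determined how many calls to an inertia-reporting linear solver are needed to turn the detection of nonconvexity into a direction. In exact arithmetic, each factorization halves the required number of solves, and this rate is optimal. The deterministic bound is sharp to within one solve and holds on perfectly conditioned matrices. The randomized bound shows that the same trade-off governs every method whose cost is independent of the conditioning. The method that attains it uses only diagonal modifications, so it fits the primal-dual framework of [7] and resolves the hard case without access to the factors.

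The lower bounds concern the solver interface. They use dense matrices, and do not apply to methods that inspect the elements or the factors directly. Theorem 5.1 is proved only for positive-semidefinite modifications, and its proof gives no explicit bound on the condition numbers involved. We have not analyzed or tested Algorithm 2.1 in floating-point arithmetic.
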